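\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,url}
\usepackage{fullpage}
\usepackage{braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Fine-Grained Quantum Reductions from Matrix Multiplication\\ to Noisy Determinants and Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doney and Musco showed that computing $\tr(\bv A^3)$ exactly, or $\det(\bv A)$ or $\tr(\bv A^{-1})$ to a sufficiently small inverse polynomial error, is as hard as matrix multiplication on a quantum computer. We show that far less accurate answers suffice, at the price of polylogarithmic factors. For $n\times n$ positive definite matrices with polynomially bounded integer entries, a $T(n)$ time algorithm with relative error $1/n$ for $\det(\bv A)$, or $1/n^2$ for $\tr(\bv A^{-1})$, or $1/n^{5/2}$ for $\tr(\bv A^3)$, gives exact integer matrix multiplication in quantum time $\tilde O(T(n)+n^2)$.

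For the determinant we find the whole tradeoff. Polylogarithmically many $N\times N$ determinants, each with relative error $\epsilon\in[1/N,1/2]$, suffice to multiply matrices of dimension $\Omega(\sqrt{N/\epsilon})$. This is optimal up to logarithmic factors among reductions that, like ours, see their input only as a fixed additive term in each query and need correct answers only on polynomially conditioned matrices.

For $\tr(\bv A^3)$, it is enough to be within $\pm\Delta$ with probability $\alpha$ on the adjacency matrix of a uniformly random graph. The overhead is then $\tilde O(\Delta/\alpha)$, for any $\Delta\ge1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fastest known ways to compute the determinant of a dense matrix, the trace of its inverse, or the trace of its cube go through matrix multiplication. They take $n^{\omega+o(1)}$ time, where $\omega<2.38$ \cite{CW90}; recent preprints give $\omega\le 9/4$ \cite{Ope26,Li26}. In applications, an approximation to these numbers is usually enough. How rough can the approximation be and still be as hard as multiplying matrices?

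\smallskip
\noindent\textbf{Reductions to Accurate Algorithms.}
For algebraic circuits, the exact problems are as hard as matrix multiplication by the Baur--Strassen theorem \cite{BS83}. For general classical algorithms, the known reductions lose polynomial factors \cite{VW10,MNS18}, and there are black-box barriers to improving them \cite{SVX26}. Doney and Musco \cite{DM25} removed the loss by using a quantum computer. They apply the Bernstein--Vazirani algorithm \cite{BV97} to the linear function $\bv C\mapsto\tr(\bv{ABC})$. This turns an exact $T(n)$ time algorithm for $\tr(\bv A^3)$ into an $O(T(n))+\tilde O(n^2)$ time quantum algorithm for the product.

They extend this theorem to $\det(\bv A)$, $\tr(\bv A^{-1})$ and other functions, with an unspecified relative error $1/\poly(n)$, through the Taylor expansion argument of \cite{MNS18}. For the determinant, that argument isolates the cubic term of $\log\det(\bv I-\delta\bv A)$. Keeping the quartic term below $\delta^3$ forces $\delta=O(1/\tr(\bv A^4))$, so on dense inputs it asks for relative error $O(n^{-9})$.

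\smallskip
\noindent\textbf{Reductions to Unreliable Algorithms.}
A separate line of work studies algorithms that count triangles, that is, compute $\tr(\bv A^3)/6$, on only some graphs. Boix-Adser\`a, Brennan and Bresler \cite{BBB19} reduce the worst case to exact counting on all but a $1/\mathrm{polylog}(n)$ fraction of graphs, and ask whether more error can be tolerated. Hirahara and Shimizu \cite{HS23} handle small success probabilities for nonuniform algorithms that never return a wrong count; see also \cite{SY26}. Recently, \cite{CMS26,GNS26} showed that predicting the \emph{parity} of the count with advantage $\alpha$ gives the parity in the worst case, with overhead $O(1/\alpha^2)$. Together with Bernstein--Vazirani, this yields matrix multiplication modulo $2$. An estimate with additive error, however, may carry no information about the parity.

\subsection{Tight Quantum Reductions to Noisy Algorithms}

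Our main result gives explicit and much weaker accuracy requirements for the three central problems of \cite{DM25}. All algorithms below may be classical or quantum. Unless stated otherwise, they need only succeed with probability $2/3$ on each input. We call a matrix of dimension $n$ \emph{bounded} if its entries are integers of magnitude $\poly(n)$. We call it \emph{admissible} if it is also symmetric with least eigenvalue at least $1/\poly(n)$.

\begin{theorem}\label{thm:main}
Suppose that a $T(n)$ time algorithm approximates one of the following for every admissible $\bv A\in\Z^{n\times n}$:
\begin{itemize}
\item $\det(\bv A)$, to relative error $1/n$;
\item $\tr(\bv A^{-1})$, to relative error $1/n^2$;
\item $\tr(\bv A^3)$, to relative error $1/n^{5/2}$.
\end{itemize}
Then a quantum algorithm computes the exact product of any two bounded $n\times n$ matrices in time $\tilde O(T(n)+n^2)$.
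\end{theorem}

The factor multiplying $T(n)$ is polylogarithmic, whereas in \cite{DM25} it is constant. The exponent is unaffected. The first two cases of \Cref{thm:main} come from a tradeoff between accuracy and dimension.

\begin{theorem}\label{thm:det}
There is an absolute constant $c>0$ such that the following holds for $N^{-2}\le\epsilon\le1/2$. Suppose that an algorithm approximates $\det(\bv M)$ to relative error $\epsilon$ for every admissible $\bv M\in\Z^{N\times N}$, and let
\[ n\le c\cdot\min\{N,\sqrt{N/\epsilon}\}. \]
Then a quantum algorithm multiplies bounded $n\times n$ matrices using $O(\log^2N)$ calls to it and $\tilde O(N^2)$ additional time. The same holds for $\tr(\bv M^{-1})$ when $n\le c\cdot\min\{N,\epsilon^{-1/2}\}$.
\end{theorem}

For example, an $\tilde O(N^2)$ time determinant algorithm with relative error $N^{-a}$, for $0<a\le 1$, gives quantum matrix multiplication with exponent $4/(1+a)$. This is below $9/4$ once $a>7/9$.

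The reduction behind \Cref{thm:det} is \emph{additive}. Each query is the sum of a fixed function of the input and a matrix chosen by the reduction, and the input is not accessed in any other way (\Cref{def:additive}). In this class, our tradeoff for the determinant is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $n\le N$ and $1/N\le\epsilon\le1/2$. Suppose that an additive quantum reduction computes the integer product of $n\times n$ binary matrices from any oracle that approximates determinants of admissible $N\times N$ matrices to relative error $\epsilon$. Then it makes $\Omega\big(\epsilon n^2/(N\log^4N)\big)$ queries, regardless of its running time.
\end{theorem}

In particular, additive reductions cannot replace $1/n$ in \Cref{thm:main} by $1/n^{1-\Omega(1)}$ without making polynomially many queries. The third case of \Cref{thm:main} comes from the following strengthening of the $\tr(\bv A^3)$ theorem of \cite{DM25}. The algorithm is now given only unweighted graphs, may be inexact, and may be arbitrarily wrong on most of them.

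\begin{theorem}\label{thm:cube}
Let $\bv A$ be the adjacency matrix of a uniformly random graph on $n$ vertices. Suppose that a $T(n)$ time algorithm returns $\tr(\bv A^3)\pm\Delta$ with probability at least $\alpha$, over $\bv A$ and its own randomness, where $\Delta\ge1$ and $\alpha>0$ are known. Then a quantum algorithm multiplies any two bounded $n\times n$ matrices in time $\tilde O\big((T(n)+n^2)\cdot\Delta/\alpha\big)$.
\end{theorem}

\subsection{Proof Summary}

Bernstein--Vazirani, and Jordan's gradient algorithm after it \cite{Jor05,GAW19}, are usually analyzed by showing that the phase is nearly linear across the whole superposition. With $n^2$ variables this is a severe requirement, and it is the source of the high accuracy needed in earlier work. Both of our reductions avoid it.

For \Cref{thm:det}, it is enough to compute a Gram matrix $\bv W^T\bv W$. Given a guess $\bv Y$ and a scale $\rho$, let $\bv R=(\bv Y-\bv W^T\bv W)/\rho$. A Schur complement lets us evaluate $\log\det(\bv I+\bv R+\bv C)$ for any small $\bv C$ without knowing $\bv R$. We put $\bv C$ in a Gaussian superposition, apply the phase $t\log\det(\bv I+\bv R+\bv C)$, and measure in the Fourier basis. For $t=\Theta(n)$ this phase is far from linear. Still, a contour shift along each rank-one direction shows that the outcome is close to the gradient $(\bv I+\bv R)^{-1}$ \emph{in spectral norm}. That is enough to halve the error of $\bv Y$, and iterative refinement finishes the job. Since $t=\Theta(n)$, the logarithm is needed only to within $\Theta(1/n)$. Spectral norm guarantees for gradient estimation were obtained earlier, for linear phases, in work on tomography \cite{ACGN23}.

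For \Cref{thm:lower}, we approximate the phase $\det(\bv M)^{it}$ by a rational function with geometrically spaced poles, in the spirit of Newman \cite{New64}. Viewed as a matrix indexed by the input and the reduction's choice, the approximation has rank $2^{\tilde O(Nt)}$. A dimension count as in \cite{Nay99} gives the bound. Related rank arguments bound the number of matrix-vector queries needed to \emph{compute} a determinant \cite{Chi26,ACF26}. Here the determinant is the oracle.

For \Cref{thm:cube}, the robust Bernstein--Vazirani algorithm of Adcock and Cleve \cite{AC02} does not suffice, because the variables are binary and the coefficients are integers. We first average the algorithm over a short random walk on graphs, along which the change in the triangle count is cheap to track. Such cheap random shifts also drive \cite{AGGS22,CMS26,GNS26}. The averaged error is still large, but it is almost insensitive to any one edge. Hence the error nearly cancels when we look at a single qubit of the Bernstein--Vazirani state, and this qubit gives information about one entry of a product of random matrices. Known self-reductions \cite{BLR93,BBB19,HS23} then reach the worst case.

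\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the spectral norm and $\langle\bv X,\bv Y\rangle=\tr(\bv X\bv Y^T)$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in the dimension. For real $x$, let $\ee(x)=e^{2\pi ix}$ and let $|x|_{\Z}$ be the distance to the nearest integer. For positive definite $\bv S$, put
\[ \phi_1(\bv S)=\log\det(\bv S),\qquad \phi_2(\bv S)=-\tr(\bv S^{-1}), \]
so that the gradient of $\phi_p$ is $\bv S^{-p}$. For $f:\{\pm1\}^D\to\mathbb C$, let $x^j$ denote $x$ with coordinate $j$ flipped. The total influence of $f$ is
\[ \Inf(f)=\sum_j\E_x|f(x)-f(x^j)|^2=4\sum_{J\subseteq[D]}|J|\cdot|\hat f(J)|^2. \]

\subsection{Computational Model}

We use the model of \cite{DM25}, with unit-cost gates and quantum random access. An algorithm with runtime $T$, which includes the time to initialize its workspace, can be run in superposition or inverted at cost $O(T)$. Approximate outputs are floating point numbers of logarithmic length. We implement rotations to a sufficiently small inverse polynomial error, which we then ignore. The polynomials in the words ``bounded'' and ``admissible'' are fixed, and those for the queries depend only on the one for the input.

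A circuit controlled by $x$ \emph{encodes} a function $f$ if it maps $\ket x\ket0$ to $\ket x(f(x)\ket0+\ket{\perp_x})$, where $\ket{\perp_x}$ is orthogonal to $\ket0$. Its inverse encodes $\bar f$. Two encodings run on separate ancillas encode the product. If an algorithm outputs a random real number $g(x)$, then running it, applying the phase $e^{ig(x)}$ and running it backwards encodes $\E\,e^{ig(x)}$. If moreover $|g(x)-f(x)|\le0.01$ with probability $1-10^{-6}$, the resulting state is within $0.012$ of $e^{if(x)}\ket x\ket0$. The same bound holds on superpositions of such $x$.

\subsection{Quantum Primitives}

Besides amplitude amplification and estimation \cite{BHMT02}, we use two primitives. The first takes the place of Bernstein--Vazirani in \Cref{thm:det}, and is proved in \Cref{app:gradient}.

\begin{theorem}[Gradients in Spectral Norm]\label{thm:gradient}
For every $\delta\in(0,1)$ there is a constant $K$ with the following property. Let $p\in\{1,2\}$ and $m\ge2$, and let $\bv R$ be an unknown symmetric $m\times m$ matrix with $\norm{\bv R}\le1/8$. Suppose that an algorithm, given symmetric $\bv C$ with $\norm{\bv C}\le1/8$ and $O(\log m)$ bit entries, returns $\phi_p(\bv I+\bv R+\bv C)\pm\frac1{100Km}$. Then with $O(1)$ calls to it and $\tilde O(m^2)$ additional quantum time, we can find a symmetric $\bv G$ such that $\norm{\bv G-(\bv I+\bv R)^{-p}}\le\delta$ with probability at least $0.9$.
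\end{theorem}

The second is a direct use of singular value transformation \cite{GSLW19}.

\begin{proposition}[Powering a Phase]\label{prop:power}
Let $1/n\le\gamma\le1$ and let $1\le k\le n$ be an integer. There is a function $\Phi$ on the complex disc $|z|\le1/2$ such that
\begin{enumerate}
\item $|\Phi|\le1$, and $|\Phi(z)|^2\ge1/2$ when $|z|\ge\gamma/2$;
\item $\Phi(\ee(a)z)=\ee(ka)\Phi(z)$ for all real $a$;
\item $\Phi$ is $\tilde O(k/\gamma)$-Lipschitz.
\end{enumerate}
If $|f|\le1/2$ and $f$ is encoded at cost $T'$, then $\Phi\circ f$ can be encoded at cost $\tilde O(kT'/\gamma)$, after $\tilde O(\gamma^{-3})$ classical preprocessing.
\end{proposition}
\begin{proof}
By \cite{GSLW19}, there is an odd real polynomial $P$ of degree $d=O(\log n/\gamma)$ with $|P|\le1$ on $[-1,1]$ and $P\ge1-1/(4n)$ on $[\gamma/2,1]$. Further, for any odd real $P$ of degree $d$ bounded in this way, $P(|f|)f/|f|$ can be encoded with $O(d)$ uses of the encoding of $f$, its inverse, and phase rotations about $\ket0$. The rotation angles take $\tilde O(d^3)$ time to compute \cite{Haa19}.

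Let $\Phi(z)=(P(|z|)z/|z|)^k$, with $\Phi(0)=0$. Only the third property needs an argument. The radial and tangential derivatives of $P(|z|)z/|z|$ are orthogonal, with lengths $|P'(|z|)|$ and $|P(|z|)|/|z|$. On our disc both are at most $2d$, by Bernstein's inequality and $P(0)=0$. So $\Phi$ is $2kd$-Lipschitz.
\end{proof}

\section{Main Results}\label{sec:main}

\Cref{sec:classical} contains two classical reductions. We then prove \Cref{thm:det,thm:lower,thm:cube} in turn, and deduce \Cref{thm:main}.

\subsection{Classical Linear Algebraic Reductions}\label{sec:classical}

The first reduction evaluates a function of the residual of a Gram matrix without forming that residual.

\begin{proposition}[Evaluating a Residual]\label{prop:schur}
Let $m=2n$, $3n\le N$ and $N^{-2}\le\epsilon\le1/2$. Let $\bv W\in\Z^{n\times m}$, symmetric $m\times m$ matrices $\bv Y,\bv C$, and $\rho\ge1$ be given by $O(\log N)$ bit fixed point numbers. Put $\bv R=(\bv Y-\bv W^T\bv W)/\rho$ and $\bv S=\bv I+\bv R+\bv C$, and assume $\norm{\bv R},\norm{\bv C}\le1/8$. Then $\tilde O(N^2)$ time and one call with relative error $\epsilon$ on an admissible $N\times N$ matrix give
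\[ \phi_1(\bv S)\pm12\epsilon n/N\ \text{ from its determinant,}\qquad \phi_2(\bv S)\pm5\epsilon n\ \text{ from the trace of its inverse.} \]
\end{proposition}
\begin{proof}
For a large integer $h=\poly(N)$, form the $3n\times3n$ matrix
\begin{equation}\label{eq:M}
\bv M=\begin{pmatrix}h^2\bv I&h\bv W\\ h\bv W^T&\bv Y+\rho(\bv I+\bv C)\end{pmatrix}.
\end{equation}
The Schur complement of its first block is $\rho\bv S\succeq\frac34\bv I$. So $\bv M$ is positive definite, and
\[ \det(\bv M)=h^{2n}\rho^m\det(\bv S),\qquad \rho\,\tr(\bv M^{-1})=\tr(\bv S^{-1})+\frac{\rho n+\tr(\bv W\bv S^{-1}\bv W^T)}{h^2}. \]
The second formula also bounds $\norm{\bv M^{-1}}$ by $\poly(N)$. Hence $\bv M$ is admissible once we clear denominators, which changes both quantities by known factors.

For the determinant, query the direct sum of $k=\lfloor N/(3n)\rfloor$ copies of $\bv M$, padded to dimension $N$ with $h^2\bv I$. The logarithm of the answer has error less than $2\epsilon$. This gives $\phi_1(\bv S)$ to within $2\epsilon/k\le12\epsilon n/N$.

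For the trace, query one padded copy. If $h$ is large enough, then $\rho$ times the trace of its inverse is within $\epsilon$ of $\tr(\bv S^{-1})\le8n/3$. The total error is at most $\epsilon(8n/3+\epsilon)+\epsilon\le5\epsilon n$.
\end{proof}

The second reduction combines the random masks of \cite{BLR93} with binary expansions, as in \cite{BBB19}.

\begin{proposition}[Random Sign Matrices Suffice]\label{prop:signs}
Let $m,\ell\le2n$. Suppose that a procedure takes uniformly random $\bv X\in\{\pm1\}^{m\times\ell}$ and $\bv Y\in\{\pm1\}^{\ell\times m}$, and outputs a matrix that differs from $\bv{XY}$ in an expected $O(\log^{-3}n)$ fraction of entries. Then $\tilde O(1)$ calls and $\tilde O(n^2)$ additional time multiply any two matrices of these shapes with $\poly(n)$ bounded integer entries, with probability $1-1/n$.
\end{proposition}
\begin{proof}
After randomly permuting the rows of $\bv X$ and the columns of $\bv Y$, each fixed entry is wrong with probability $O(\log^{-3}n)$. Correcting by row and column sums, the same holds for products of uniform $0/1$ matrices.

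Given $\bv A,\bv B$, it suffices to find $\bv{AB}$ modulo $2^b$ for some $b=O(\log n)$. Draw $\bv P,\bv Q$ uniformly modulo $2^b$ and write
\[ \bv{AB}=(\bv A+\bv P)(\bv B+\bv Q)-(\bv A+\bv P)\bv Q-\bv P(\bv B+\bv Q)+\bv{PQ}. \]
In each term the two factors are independent and uniform modulo $2^b$. Expanding them in binary leaves $4b^2$ products of uniform $0/1$ matrices. By a union bound, each entry of the result is correct with probability $1-o(1)$. Take the entrywise majority of $O(\log n)$ repetitions.
\end{proof}

\subsection{Determinant and Trace of the Inverse}

\begin{proof}[Proof of \Cref{thm:det}]
Let $\bv W=(\bv A^T\ \ \bv B)$ and $m=2n$. Then $\bv{AB}$ is a block of $\bv X=\bv W^T\bv W$. Set $p=1$ for the determinant and $p=2$ for the trace of the inverse. Fix $\eta=10^{-3}$, and let $K$ be the constant of \Cref{thm:gradient} for $\delta=\eta^2$. If $c$ is small enough, then $3n\le N$ and the relevant error in \Cref{prop:schur} is at most $1/(100Km)$.

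We maintain a symmetric $\bv Y$ and a power of two $\rho$ such that
\begin{equation}\label{eq:invariant}
\norm{\bv Y-\bv X}\le\eta\rho.
\end{equation}
We start with $\bv Y=\bv 0$ and $\rho=\poly(N)$. Each round halves $\rho$. When $\rho=1$, rounding $\bv Y$ gives $\bv X$.

In a round, let $\bv R=(\bv Y-\bv X)/\rho$. \Cref{prop:schur} supplies the evaluations required by \Cref{thm:gradient}. Since $\norm{\bv R}\le\eta$, we have $\norm{(\bv I+\bv R)^{-p}-(\bv I-p\bv R)}\le4\eta^2$. So the candidate $(\bv I-\bv G)/p$ is within $5\eta^2$ of $\bv R$ with probability at least $0.9$. Call such a candidate good.

Draw $O(\log N)$ independent candidates, so that with probability $1-1/\poly(N)$ more than half are good. For each pair, at spectral distance $d$, the power method gives an estimate in $[d/2,d]$ in $\tilde O(N^2)$ time, with the same high probability. Choose a candidate $\tilde{\bv R}$ whose estimated distance to more than half of the candidates is at most $10\eta^2$. Every good candidate qualifies, and every qualifying candidate is within $20\eta^2$ of a good one. Thus $\norm{\tilde{\bv R}-\bv R}\le25\eta^2=\eta/40$.

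Replace $\bv Y$ by $\bv Y-\rho\tilde{\bv R}$, rounded to a fixed precision of $O(\log N)$ bits. Then \eqref{eq:invariant} holds with $\rho/2$. There are $O(\log N)$ rounds, each with $O(\log N)$ calls and $\tilde O(N^2)$ additional time.
\end{proof}

\subsection{Optimality for the Determinant}

\begin{definition}[Additive Reduction]\label{def:additive}
Fix a constant $b$. An \emph{oracle} is a family of unitaries $V_{\bv M}$ indexed by symmetric $\bv M\in\Z^{N\times N}$ with entries of magnitude at most $2N^b$. Whenever $\bv M\succeq N^{-b}\bv I$, measuring $V_{\bv M}\ket0$ must give $(1\pm\epsilon)\det(\bv M)$ with probability at least $2/3$.

An \emph{additive reduction} on input $x$ starts from a fixed state and alternates between queries and unitaries that do not depend on $x$. Query $j$ applies $V_{\bv M}$ or its inverse, possibly controlled, with $\bv M=\bv L_j(x)+\bv Z$. Here $\bv L_j$ is an arbitrary fixed function and $\bv Z$ is held in a quantum register. Both take values in the symmetric integer matrices with entries of magnitude at most $N^b$.
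\end{definition}

The reduction above is additive, since the input appears only in the off-diagonal blocks of \eqref{eq:M}. For the lower bound, set $s=N^{-2b-4}$ and
\[ F(\bv M)=\tfrac12\log\det(\bv M^2+s\bv I). \]
The \emph{rank} of a function of $(x,\bv Z)$ is its rank as a matrix with rows indexed by $x$ and columns by $\bv Z$. The rank of a pointwise product is at most the product of the ranks.

\begin{lemma}[Determinant Phases Have Low Rank]\label{lem:rank}
For any $\bv L$ as in \Cref{def:additive} and any real $t=O(N)$, the function $e^{itF(\bv L(x)+\bv Z)}$ is uniformly within $O(N^{-5})$ of a function of rank $\exp\big(O((|t|+\log N)N\log^2N)\big)$.
\end{lemma}
\begin{proof}
Let $\bv M=\bv L(x)+\bv Z$. The eigenvalues $y$ of $\bv M^2$ lie in $[0,4N^{2b+2}]$. Put $s_j=2^js$ and choose $J=O(\log N)$ with $s_J\ge N^{2b+10}$. By telescoping,
\[ y+s=(y+s_J)\prod_{j=1}^J(1-z_j),\qquad z_j=\frac{s_{j-1}}{y+s_j}\in(0,1/2]. \]
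We have $(y+s_J)^{it/2}=s_J^{it/2}+O(N^{-7})$. The function $(1-z)^{it/2}$ is bounded by $e^{|t|}$ on the open unit disc, and hence so are its Taylor coefficients. Its truncation at degree $d=O(|t|+\log N)$ therefore has error at most $N^{-7}$ on $[0,1/2]$. It follows that
\[ (y+s)^{it/2}=P(y)\prod_{j=1}^J(y+s_j)^{-d}+O(N^{-6}) \]
for a polynomial $P$ of degree at most $Jd$. Multiplying over the $N$ eigenvalues,
\begin{equation}\label{eq:rational}
e^{itF(\bv M)}=\det(P(\bv M^2))\prod_{j=1}^J\det(\bv M^2+s_j\bv I)^{-d}+O(N^{-5}).
\end{equation}

Up to a constant, $\det(P(\bv M^2))$ is a product of at most $2Jd$ factors $\det(\bv L(x)+\bv Z-\lambda\bv I)$ with $\lambda\in\mathbb C$. Each factor is a signed sum of minors of $\bv L(x)$ times complementary minors of $\bv Z-\lambda\bv I$. So it has rank at most $4^N$.

The rest of \eqref{eq:rational} consists of $2Jd$ factors $\det(\bv\Sigma)^{-1/2}$, where $\bv\Sigma=\bv M^2+s_j\bv I$. Fix an integer $h=\poly(N)$ such that $h^2\ge N\norm{\bv\Sigma}$ for all these matrices. Poisson summation gives
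\[ h^{-N}\sum_{\bv v\in h^{-1}\Z^N}e^{-\pi\bv v^T\bv\Sigma\bv v}
=\det(\bv\Sigma)^{-1/2}\sum_{\bv k\in\Z^N}e^{-\pi h^2\bv k^T\bv\Sigma^{-1}\bv k}
=\det(\bv\Sigma)^{-1/2}\big(1+O(e^{-N})\big). \]
When $\norm{\bv v}^2>N/s$, the summand on the left is at most $e^{-\pi N/2}e^{-\pi\bv v^T\bv\Sigma\bv v/2}$. By the same identity for $\bv\Sigma/2$, discarding these terms causes relative error $O(e^{-\pi N/2}2^{N/2})=O(e^{-N})$.

There remain $N^{O(N)}$ terms. Since $\bv v^T\bv\Sigma\bv v=\norm{\bv L(x)\bv v+\bv Z\bv v}^2+s_j\norm{\bv v}^2$, each term depends on $x$ only through $\bv L(x)\bv v$, which takes $N^{O(N)}$ values. So the truncated sum has rank $N^{O(N)}$. Substituting these sums into \eqref{eq:rational} adds error $O(Jde^{-N})$ and gives a function of rank $N^{O(NJd)}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
We may assume that the number of queries $q$ is at most $N^2$. We always have $|F(\bv M)|=O(N\log N)$, and $|F(\bv M)-\log\det(\bv M)|\le N^{-3}$ when $\bv M\succeq N^{-b}\bv I$. Let $V_{\bv M}$ be the standard phase estimation circuit that finds $F(\bv M)\pm\epsilon/4$, followed by exponentiation. This is a valid oracle. It depends on $\bv M$ only through $O(\log N)$ controlled phases $e^{itF(\bv M)}$ with $t=O(1/\epsilon)$.

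Run the reduction with this oracle, and replace each of the $O(q\log N)$ phases by its approximation from \Cref{lem:rank}. The final state changes by $o(1)$ in norm. Each modified operation is a linear combination of fixed operators, with coefficients depending on $x$, and the number of terms is at most one more than the rank in the lemma. Expanding the product shows that the modified final states, for all $x$, lie in one subspace $\mathcal V$ with
\[ \log\dim\mathcal V=O(qN\log^4N/\epsilon). \]

Now consider the $2^{n^2}$ inputs $(\bv I,\bv B)$. Let $\Pi_{\bv B}$ project onto the output $\bv B$, and let $\Pi$ project onto $\mathcal V$. By correctness, $\mathcal V$ contains a unit vector $\psi$ with $\norm{\Pi_{\bv B}\psi}^2\ge1/2$, so $\tr(\Pi_{\bv B}\Pi)\ge1/2$. The $\Pi_{\bv B}$ are mutually orthogonal, so summing over $\bv B$ gives $\dim\mathcal V\ge2^{n^2-1}$. The bound on $q$ follows.
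\end{proof}

\subsection{Trace of the Cube}

\begin{proof}[Proof of \Cref{thm:cube}]
If $\Delta/\alpha>n^{0.4}$, the classical algorithm of \cite{CW90} already meets the bound. So assume that $\beta:=\alpha/(5\Delta)\ge n^{-0.4}/5$, and that $n$ is large.

Represent a graph by the symmetric matrix $\bv S$ with zero diagonal and off-diagonal entries $2\bv A_{ij}-1$. We view it as a point of $\{\pm1\}^D$, where $D=\binom n2$. Let
\[ \tau(\bv S)=\tr(\bv S^3)/6=\sum_{i<j<k}\bv S_{ij}\bv S_{jk}\bv S_{ik}. \]
Since $2\bv A-\bv S$ is the all-ones matrix minus $\bv I$, we can compute $8\tr(\bv A^3)-\tr(\bv S^3)$ in $\tilde O(n^2)$ time. Round the given algorithm's answer and add a uniformly random integer of magnitude at most $\Delta+1$. This yields an integer-valued algorithm $g$ with $\Pr[g(\bv S)=\tau(\bv S)]\ge\beta$ for uniform $\bv S$. We will build the procedure required by \Cref{prop:signs} from $\tilde O(1/\beta)$ calls to $g$.

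\smallskip
\noindent\textbf{Step 1: Smoothing the Error.}
Fix a prime $Q\in[n^2,2n^2]$ and let $\theta$ range over $\{0,1/Q,\ldots,(Q-1)/Q\}$. Obtain $\tilde{\bv S}$ from $\bv S$ by $n$ steps, each of which resamples a uniformly random coordinate. Define
\[ H_\theta(\bv S)=\tfrac12\,\E\big[\ee\big(\theta(g(\tilde{\bv S})-\tau(\tilde{\bv S}))\big)\ \big|\ \bv S\big]. \]
The change in $\tau$ at each step takes $\tilde O(n)$ time to compute. So we can compute $g(\tilde{\bv S})-\tau(\tilde{\bv S})+\tau(\bv S)$, and can therefore encode
\[ f_\theta(\bv S)=\ee(\theta\tau(\bv S))\,H_\theta(\bv S) \]
at cost $O(T(n))+\tilde O(n^2)$. The walk multiplies each Fourier coefficient of degree $j$ by $(1-j/D)^n$. By Parseval's identity,
\begin{equation}\label{eq:inf}
\Inf(H_\theta)\le\max_{j\ge0}\ je^{-2nj/D}\le n.
\end{equation}

Averaging over $\theta$ gives $\E_{\theta,\bv S}H_\theta(\bv S)=\frac12\Pr[g\equiv\tau\bmod Q]\ge\beta/2$. A random variable $\xi\in[0,1]$ with mean at least $1/\poly(n)$ satisfies $a\Pr[\xi\ge a]=\Omega(\E\xi/\log n)$ for some power of two $a\le1$. Applying this twice, we get powers of two $\gamma,\kappa,\lambda\le1$ with
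\begin{equation}\label{eq:params}
\gamma\kappa\lambda=\Omega(\beta/\log^2n),
\end{equation}
such that $\Pr_{\bv S}[|H_\theta(\bv S)|\ge\gamma]\ge\kappa$ for at least a $\lambda$ fraction of the $\theta$. We may assume that these numbers are known. Indeed, we can try all $O(\log^3n)$ triples satisfying \eqref{eq:params}, stop each attempt at the claimed time bound, and check the final product with Freivalds' test \cite{Fre79}.

\smallskip
\noindent\textbf{Step 2: Choosing Frequencies.}
Call $\theta$ \emph{usable} if $\Pr_{\bv S}[|H_\theta(\bv S)|\ge\gamma/2]\ge\kappa/2$. To test $\theta$, draw $O(\log n/\kappa)$ random $\bv S$ and estimate each $|f_\theta(\bv S)|=|H_\theta(\bv S)|$ to within $\gamma/4$ by amplitude estimation. Accept if at least a $3\kappa/4$ fraction of the estimates are at least $3\gamma/4$. With probability $1-n^{-10}$, this accepts a $\theta$ in the $\lambda$ fraction above and rejects an unusable one.

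Test uniformly random $\theta$ until one is accepted. With high probability this takes $\tilde O(1/(\gamma\kappa\lambda))=\tilde O(1/\beta)$ calls and returns a usable $\theta$. No value is returned with probability more than $2/(\lambda Q)$. Then draw $k\in\{1,\ldots,16/\lambda\}$ and $\varphi\in[0,1)$ uniformly, the latter to $O(\log n)$ bits. For an integer $s$, define
\[ \chi(s)=\cos\big(2\pi(2k\theta s+\varphi)\big). \]

We claim that the signs of $\chi(s)$ and $\chi(s')$ differ with probability at least $1/13$, for any distinct integers $s,s'\in[-2n,2n]$. Put $a=2\theta(s-s')$. Multiplication by $2(s-s')$ permutes the residues modulo $Q$, so
\[ \Pr\big[\,|a|_{\Z}<\lambda/16\,\big]\le(\lambda Q/8+1)\cdot\frac2{\lambda Q}\le\frac12. \]
When $|a|_{\Z}\ge\lambda/16$, summing a geometric series gives $|\E_k\,\ee(ka)|\le1/2$. Hence $\E_k|ka|_{\Z}\ge\frac1{2\pi}\E_k|1-\ee(ka)|\ge\frac1{4\pi}$. Over the choice of $\varphi$, the signs differ with probability $2|ka|_{\Z}$, which proves the claim.

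Draw $O(\log n)$ independent triples $(\theta,k,\varphi)$. With probability $1-O(1/n)$, all the $\theta$ are usable and the resulting list of signs determines $s\in[-2n,2n]$. We store these lists in a sorted table. It remains to find, for one triple, the sign of $\chi(s)$ for most entries $s$ of a random product.

\smallskip
\noindent\textbf{Step 3: Preparing a State.}
Fix a triple with $\theta$ usable. Take $\Phi$ from \Cref{prop:power} and let $w=\Phi\circ H_\theta$. With $\tilde O(1/(\gamma\lambda))$ calls we can encode
\[ \Phi(f_\theta(\bv S))=\ee(k\theta\tau(\bv S))\,w(\bv S). \]
We have $|w|\le1$ and $\E|w|^2\ge\kappa/4$. By the Lipschitz bound, \eqref{eq:inf} and \eqref{eq:params},
\begin{equation}\label{eq:infw}
\Inf(w)=\tilde O\big(n/(\gamma\lambda)^2\big)=\kappa^2\cdot\tilde O(n^{1.8}).
\end{equation}

Let $\delta=\log^{-4}n$, $r=\lceil\log n/\delta\rceil$ and $m=\lfloor n/(3r)\rfloor$. Split the vertices into $U,V,W$ with $|U|=|V|=rm$, and put $\ell=2|W|\in[2n/3,2n]$. The input to our procedure is a uniform pair $x=(\bv X_0,\bv Y_0)\in\{\pm1\}^{m\times\ell}\times\{\pm1\}^{\ell\times m}$.

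Choose $\iota\in[r]$ uniformly. Form $r$ pairs of which pair $\iota$ is $x$ and the others are uniformly random. Stack them into $\bv X\in\{\pm1\}^{rm\times\ell}$ and $\bv Y\in\{\pm1\}^{\ell\times rm}$, so that $\bv X_0\bv Y_0$ is diagonal block $\iota$ of $\bv{XY}$. Split the inner dimension in half and write
\[ \bv X=\begin{pmatrix}\bv P&-\bv P'\end{pmatrix},\qquad\bv Y=\begin{pmatrix}\bv Q\\ \bv Q'\end{pmatrix}. \]
Choose uniform signs $\bv C$ on $U\times V$, and uniform signs $\bv E$ on all pairs inside $U$, inside $V$ or inside $W$. Let $\bv S$ be the graph with signs $\bv C$, $\bv E$, and with $\bv P$ on $U\times W$ and $\bv Q$ on $W\times V$. Define $\bv S'$ in the same way from $\bv C,\bv E,\bv P',\bv Q'$. Triangles inside $U\cup V$ contribute equally to both graphs, so
\begin{equation}\label{eq:linear}
\tau(\bv S)-\tau(\bv S')=\langle\bv C,\bv{XY}\rangle+(\text{terms independent of }\bv C).
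\end{equation}

For the given $x$, make all the other choices in superposition. Apply the encoding of $\Phi(f_\theta(\bv S))\overline{\Phi(f_\theta(\bv S'))}$, and condition on its ancillas being zero. Writing $v=w(\bv S)\overline{w(\bv S')}$, this event has probability $Z(x)=\E[|v|^2\mid x]$.

For uniform $x$, both graphs are uniform, and given $(\bv C,\bv E)$ they are independent and identically distributed. So $\mu:=\E|v|^2\ge(\E|w|^2)^2\ge\kappa^2/16$. We show that $Z(x)$ is rarely much smaller, by the direct product sampling argument of \cite{IJKW10,HS23}. Suppose that a fraction $\nu>0$ of inputs have $Z(x)<\mu/4$, and let $\hat\nu$ be the fraction of the $r$ stacked pairs with this property. By a Chernoff bound,
\[ \frac{\nu\mu}4\ \ge\ \E\big[\hat\nu\,|v|^2\big]\ \ge\ \frac\nu2\big(\mu-e^{-\nu r/8}\big). \]
Hence $\nu\le8\log(2/\mu)/r=O(\delta)$. For all other $x$ we have $Z(x)\ge\kappa^2/64$. Amplitude amplification then prepares the conditioned state, with high probability, in $\tilde O(1/\kappa)$ iterations. This is $\tilde O(1/\beta)$ calls in total.

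\smallskip
\noindent\textbf{Step 4: Measuring Single Qubits.}
Measure $\iota$. Then measure each qubit in diagonal block $\iota$ of $\bv C$ with the $\pm1$-valued observable $\ee(\varphi)\ket{-1}\bra{+1}+\ee(-\varphi)\ket{+1}\bra{-1}$.

Consider position $j$ in the block, and let $s=(\bv X_0\bv Y_0)_j$. Let $v_+$ and $v_-$ be the values of $v$ when that qubit is $+1$ and $-1$. By \eqref{eq:linear}, the outcome has mean
\[ \mathrm{Re}\Big(\ee(2k\theta s+\varphi)\cdot\frac{\E[v_+\bar v_-\mid x]}{Z(x)}\Big). \]
Put $I_j(x)=\E[|v_+-v_-|^2\mid x]$. We have
\[ \Big|v_+\bar v_--\frac{|v_+|^2+|v_-|^2}2\Big|\le\frac{|v_+|+|v_-|}2\cdot|v_+-v_-|. \]
By Cauchy--Schwarz, $|\E[v_+\bar v_-\mid x]-Z(x)|\le\sqrt{Z(x)I_j(x)}$. So the mean is within $\sqrt{I_j(x)/Z(x)}$ of $\chi(s)$.

As $\iota$ and $j$ vary, they select $rm^2$ distinct edges. Since $|w|\le1$, \eqref{eq:infw} gives
\[ \E_{x,j}I_j(x)\le\frac{4\,\Inf(w)}{rm^2}=\kappa^2\cdot\tilde O(n^{-0.2}). \]
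By Markov's inequality and Step 3, $\sqrt{I_j(x)/Z(x)}\le\delta$ for all but an $O(\delta)$ fraction of the pairs $(x,j)$. Also, $|\chi(s)|\ge2\delta$ except with probability $O(\delta)$ over $\varphi$. When both hold, the majority outcome over $O(\log n/\delta^2)$ fresh copies of the state is the sign of $\chi(s)$, with high probability.

Do this for all $O(\log n)$ triples and look up each entry in the table from Step 2. The expected fraction of wrong entries is $O(\delta\log n)=O(\log^{-3}n)$, so \Cref{prop:signs} applies. An $n\times n$ product splits into $O(r^2)=\tilde O(1)$ products of shape $m\times\ell\times m$. The total time is $\tilde O((T(n)+n^2)/\beta)$, as claimed.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
In the first two cases, apply \Cref{thm:det} with $N=n$. It multiplies blocks of dimension $\lfloor cn\rfloor$, and $O(1)$ block products suffice.

In the third case, let $\bv S$ be the sign matrix of a random graph, and let $\bv M=a\bv I+\bv S$ with $a=\lceil9\sqrt n\rceil$. With probability $1-o(1)$ we have $\norm{\bv S}\le3\sqrt n$ \cite{FK81}. Then $\bv M$ is admissible and
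\[ \tr(\bv M^3)=na^3+3an(n-1)+\tr(\bv S^3)=O(n^{5/2}). \]
So we obtain $\tr(\bv S^3)$, and hence $\tr(\bv A^3)$ for the adjacency matrix $\bv A$, to within $O(1)$. Apply \Cref{thm:cube} with $\Delta=O(1)$ and $\alpha=1/2$.
\end{proof}

\section{Conclusion and Open Questions}

On a quantum computer, the hardness of determinants and traces does not depend on extreme precision. For the determinant, about $\log_2n$ correct leading bits already give exact matrix multiplication. Several questions remain.

\begin{itemize}
\item Is a constant factor approximation to the determinant as hard as matrix multiplication? By \Cref{thm:lower}, a tight reduction would have to be non-additive, or use matrices with superpolynomial condition number.
\item We have not proved that the thresholds $1/n^2$ and $1/n^{5/2}$ in \Cref{thm:main} are optimal. Can they be raised?
\item Can the overhead in \Cref{thm:cube} be made sublinear in $\Delta$? Amplitude estimation achieves error $\Delta$ in time $\tilde O(n^3/\Delta)$, so an overhead of $\Delta^{1-\Omega(1)}$ would turn that elementary algorithm into a subcubic one for matrix multiplication.
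\item Our results do not settle the questions of \cite{DM25} about rank, linear systems and the spectral norm.
\end{itemize}

\appendix

\section{Gradient Estimation in Spectral Norm}\label{app:gradient}

We first analyze a continuous wave function, and then show how to simulate its measurement with qubits.

\begin{proof}[Proof of \Cref{thm:gradient}]
Let $a=\delta/300$, $K=200/a^2$ and $t=Km$. We work in the space of symmetric $m\times m$ matrices, with inner product $\langle\cdot,\cdot\rangle$ and dimension $D=m(m+1)/2$. Let $\Gamma$ be the density of the centered Gaussian with variance $1/t$ in every direction. Define
\[ \psi(\bv C)=\sqrt{\Gamma(\bv C)}\;e^{it\phi_p(\bv I+\bv R+\bv C)}\quad\text{if }\norm{\bv C}\le a, \]
and $\psi(\bv C)=0$ otherwise. We use the unitary Fourier transform
\[ \hat\psi(\bv G)=(t/2\pi)^{D/2}\int\psi(\bv C)\,e^{-it\langle\bv G,\bv C\rangle}\,d\bv C. \]

Fix a $1/4$-net of the unit sphere with at most $9^m$ points. Every symmetric $\bv C$ satisfies $\norm{\bv C}\le2\max_{\bv u}|\bv u^T\bv C\bv u|$, where $\bv u$ ranges over the net. Under $\Gamma$, each $\bv u^T\bv C\bv u$ is Gaussian with variance $1/t$. So
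\begin{equation}\label{eq:tail}
\Pr_\Gamma[\norm{\bv C}>a]\le2\cdot9^me^{-ta^2/8}=2\cdot9^me^{-25m}.
\end{equation}

\smallskip
\noindent\textbf{One Rank-One Direction.}
Fix a unit vector $\bv u$, and let $w=\bv u^T(\bv I+\bv R)^{-p}\bv u$. Decompose $\bv C=\bv C_\perp+x\bv u\bv u^T$ orthogonally. Define $\psi_{\bv u}$ by the same formula as $\psi$, but on the larger region $\{\norm{\bv C_\perp}\le2a,\ |x|\le a\}$. The squared $L^2$ distance between $\psi$ and $\psi_{\bv u}$ is at most the probability in \eqref{eq:tail}.

Fix $\bv C_\perp$ in this region, and let $\bv S_z=\bv I+\bv R+\bv C_\perp+z\bv u\bv u^T$. For complex $|z|\le2a$, we have $\norm{\bv S_z-(\bv I+\bv R)}\le4a$ and $\norm{\bv S_z^{-1}}\le2$. So $g(z)=\phi_p(\bv S_z)-wz$ extends analytically to this disc, and the resolvent identity gives
\[ |g'(z)|=\big|\bv u^T\big(\bv S_z^{-p}-(\bv I+\bv R)^{-p}\big)\bv u\big|\le64a. \]
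Since $g$ is real on the real axis, $|\mathrm{Im}\,g(z)|\le64a\,|\mathrm{Im}\,z|$.

Apply Plancherel's theorem in the directions orthogonal to $\bv u\bv u^T$. It shows that under $|\hat\psi_{\bv u}|^2$, the marginal density of $s=\bv u^T\bv G\bv u-w$ is the Gaussian integral, over $\norm{\bv C_\perp}\le2a$, of
\[ (t/2\pi)^{3/2}|J(s)|^2,\qquad\text{where}\quad J(s)=\int_{-a}^a\exp\big(t(-z^2/4+ig(z)-isz)\big)\,dz. \]
Suppose that $s\ge130a$. At $z=x-iy$ with $|x|\le a$ and $0\le y\le a$, the integrand has modulus at most
\[ \exp\big(t(-x^2/4+y^2/4+64ay-sy)\big)\le\exp\big(-t(x^2/4+sy/2)\big). \]
Move the contour to the other three sides of this rectangle. Each vertical side contributes at most $2e^{-ta^2/4}/(ts)$. The bottom side contributes at most $2ae^{-tas/2}\le8e^{-ta^2/4}/(ts)$. For $s\le-130a$, use the upper half-plane instead. In both cases $|J(s)|\le12e^{-ta^2/4}/(t|s|)$. As $ta^2\ge1$,
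\[ \int_{|s|\ge130a}(t/2\pi)^{3/2}|J(s)|^2\,ds\le e^{-ta^2/2}. \]
By the triangle inequality in $L^2$ and \eqref{eq:tail}, the mass of $|\hat\psi|^2$ on $\{|\bv u^T\bv G\bv u-w|\ge130a\}$ is at most $2e^{-ta^2/2}+4\cdot9^me^{-25m}\le6\cdot9^me^{-25m}$. Now take a union bound over the net. Apart from mass $6\cdot81^me^{-25m}<10^{-8}$, the density $|\hat\psi|^2$ is supported on
\begin{equation}\label{eq:good}
\norm{\bv G-(\bv I+\bv R)^{-p}}\le260a.
\end{equation}

\smallskip
\noindent\textbf{Preparing the State.}
Use the entries $\bv C_{ij}$ with $i\le j$ as coordinates $\bv c\in\mathbb R^D$, renormalizing for this linear change of variables. Under $\Gamma$ they are independent Gaussians. Let $L=\poly(m)$ be a large power of two. For each $\bv c\in(L^{-1}\Z\cap[-\frac12,\frac12))^D$, identify the basis state $\ket{\bv c}$ with the normalized indicator function of the cell $\bv c+[0,1/L)^D$.

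Prepare a discretized Gaussian in each coordinate. This takes polylogarithmic time per coordinate for inverse polynomial error \cite{KW08}. For large enough $L$, the product state is within $10^{-3}$ of $\sqrt\Gamma$ in $L^2$. Apply the phase $t\phi_p(\bv I+\bv R+\bv C)$, estimating it by the median of $O(1)$ calls. On every cell that meets $\{\norm{\bv C}\le a\}$, the grid point satisfies the promise $\norm{\bv C}\le1/8$, and the true phase varies by at most $\poly(m)/L$. The estimate of the phase there has error at most $0.01$ with probability $1-10^{-6}$, which costs $0.012$ in norm. The rest of the space has negligible mass by \eqref{eq:tail}. So the resulting state is within $0.02$ of $\psi\otimes\ket0$.

\smallskip
\noindent\textbf{Measuring It.}
Write this state as $\sum_{\bv c}\ket{\bv c}\otimes b_{\bv c}$, where the $b_{\bv c}$ are ancilla vectors. As a step function, its Fourier transform at $\xi\in\mathbb R^D$ has squared norm
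\[ L^{-D}\Big\|\sum_{\bv c}\ee(-\xi\cdot\bv c)\,b_{\bv c}\Big\|^2\ \cdot\ \prod_{j=1}^D\Big(\frac{\sin(\pi\xi_j/L)}{\pi\xi_j/L}\Big)^2. \]
The first factor has period $L$ in each coordinate, and the second sums to $1$ over translates by $L\Z^D$. So the first factor is the density of $\xi$ modulo $L$.

We can sample from this density. Draw $\zeta\in[0,1)^D$ uniformly, apply the phase $\ee(-\zeta\cdot\bv c)$, and apply the inverse quantum Fourier transform of order $L$ to each coordinate. Measure $\bv k\in\{-L/2,\ldots,L/2-1\}^D$ and output $\bv k+\zeta$. This takes $\tilde O(m^2)$ time, and truncating $\zeta$ to $O(\log m)$ bits has an inverse polynomial effect.

The frequencies correspond to $\bv G$ by $2\pi\xi_{ii}=t\bv G_{ii}$ and $2\pi\xi_{ij}=2t\bv G_{ij}$ for $i<j$. When \eqref{eq:good} holds, they are all $O(t)$ and so smaller than $L/2$ in magnitude, and reduction modulo $L$ changes nothing. The Fourier transform is unitary, so for our state \eqref{eq:good} fails with probability at most $(0.02+10^{-4})^2$. Since $260a<\delta$, there is room for the truncation error, and we obtain $\norm{\bv G-(\bv I+\bv R)^{-p}}\le\delta$ with probability at least $0.9$.
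\end{proof}

\end{document}
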